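# SEQUENTIAL REGULARIZATION AND DUALITY FOR BOUNDED BOREL INF-SUP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X$ and $Y$ be nonempty Borel subsets of Polish spaces, and let $L:X\times Y\to\mathbf R$ be a bounded Borel function. These assumptions hold throughout. We denote by $P(X)$ and $P(Y)$ the sets of Borel probability measures, identify points with Dirac measures, and extend $L$ by integration. We consider

$$\alpha:=\inf_{p\in P(X)}\ \sup_{y\in Y}L(p,y)\quad(\text{primal value}),$$

$$\beta:=\sup_{q\in P(Y)}\ \inf_{x\in X}L(x,q)\quad(\text{dual value}).$$

By Fan's theorem [4], *duality* $\alpha=\beta$ holds if $Y$ is compact and every $L(x,\cdot)$ is upper semicontinuous. It can fail already for a step function on the unit square [17].

Gwinner and Oettli [6, Theorem 3] showed that a regularized duality always survives. They restrict the minimizer to finitely supported measures and allow the maximizer all limits of mixed payoffs in the product topology $\pi$ of $\mathbf R^X$. These are limits of nets, and in effect finitely additive strategies (compare [12]). They need not be measurable, and their infima may exceed $\alpha$. We ask when the value $\alpha$ is reached by limits of *sequences*. Put

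$$C:=\{v\in\mathbf R^X\mid(\exists q\in P(Y))(\forall x\in X)\ L(x,q)\ge v(x)\},$$

let $\operatorname{scl}C$ be the smallest superset of $C$ in $\mathbf R^X$ that is closed under pointwise limits of sequences, and define

$$\beta^*:=\sup_{v\in\operatorname{scl}C}\ \inf_{x\in X}v(x).$$

We study *sequential duality*, $\alpha=\beta^*$, in three steps.

1. We identify $\beta^*$ with
$$\alpha^*:=\sup_T\ \inf_{p\in P(X)}\ \sup_{q\in T}L(p,q),$$
where $T$ runs through the nonempty countable subsets of $P(Y)$. We also show that $\beta^*=\beta$ if $C$ is sequentially closed or if every infimum $\inf_xL(x,q)$ is attained. Even under both conditions one may have $\alpha>\beta^*$.

2. Call a sequence $(y_n)$ in $Y$ *shattered* if there are numbers $r<s$ such that for every $I\subset\mathbf N$ some $x\in X$ satisfies
$$L(x,y_n)\ge s\quad(n\in I),\qquad L(x,y_n)\le r\quad(n\notin I).$$
Our main result, Theorem 2, states that such sequences are the only obstruction. If there is none, then there are finitely supported $q_n\in P(Y)$ with
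$$\lim_{n}L(x,q_n)\ge\alpha\quad\text{for every }x\in X.$$
Conversely, if this conclusion holds for all restrictions of $L$ to nonempty Borel rectangles, then no sequence is shattered. No continuity or topological compactness is assumed, and the Borel class of $L$ is arbitrary.

3. We prove $\alpha=\beta^*$, with shattered sequences allowed, if $Y$ is $\sigma$-compact and every $L(x,\cdot)$ is of the first Baire class. The statement fails for the second Baire class, and it fails for every Polish space $Y$ that is not $\sigma$-compact. As a consequence, a bounded payoff of the first Baire class on $\mathbf R^m\times\mathbf R^n$ has a value whenever one player has a best reply to every mixed strategy of the other.

Conditions of double limit type for unregularized duality go back at least to Simons [16]. For win-lose games, Hanneke, Livni and Moran [8] and Holzman [10] characterized duality in all subgames by excluding the "larger number" game. Theorem 2 is a corresponding result for regularized duality. If $Y$ is countable, it follows readily from the work of Rosenthal [14] and of Bourgain, Fremlin and Talagrand [1]. Their theorem on sequential limits is false for uncountable Borel families, as the first example after Corollary 2 shows. We bridge this gap with category arguments in large nonseparable spaces and a counting idea of Stern [18].

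**Regularization (1).** After an affine change we assume $0\le L\le1$. We write $\mathbf N=\{1,2,\dots\}$ and use the following standard facts.

(F1) $X$ carries a Polish topology with the same Borel sets, and it can be chosen so that countably many given Borel functions become continuous. The same holds for $Y$. Then $P(X)$ and $P(Y)$ are Polish in the weak topology, and $L$ is Borel on $P(X)\times P(Y)$ [11, §§13, 17].

(F2) A Borel subset of a product of two Polish spaces whose vertical sections are nonempty has a selection that is measurable for the $\sigma$-algebra generated by the analytic sets. Such a selection is universally measurable (Jankov–von Neumann [11, 18.1]).

(F3) Let a real function on a product of two convex sets be affine in each variable. If the maximizing variable ranges over a compact Hausdorff set and the function is upper semicontinuous in that variable, then $\inf\max=\max\inf$ [4, Theorem 2].

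THEOREM 1. *We have $\alpha\ge\alpha^*=\beta^*\ge\beta$, and the constant function $\beta^*$ belongs to $\operatorname{scl}C$.*

*Proof.* The two outer inequalities are clear.

(i) We show $\beta^*\le\alpha^*$. For countable $T\subset P(Y)$ let $C_T$ be the set of minorants of the functions $L(\cdot,q)$, $q\in T$. The union of all sets $\operatorname{scl}C_T$ contains $C$ and is sequentially closed, so it equals $\operatorname{scl}C$.

Fix $T$ and $p\in P(X)$, and put $a:=\sup_{q\in T}L(p,q)$. Consider the functions $v$ that have a Borel majorant $w:X\to[0,1]$ with $\int w\,dp\le a$. They include $C_T$, and by Fatou's lemma they form a sequentially closed set. Hence $\inf_Xv\le a$ for all $v\in\operatorname{scl}C_T$. Now take the infimum over $p$ and the supremum over $T$.

(ii) For the converse we follow Choquet's capacitability argument [2]. Since $0\in C$, it suffices to show that every constant $c$ with $0<c<\alpha^*$ belongs to $\operatorname{scl}C$. Choose a countable $T$ with $\inf_p\sup_{q\in T}L(p,q)>c$. By (F1) and [11, 7.9] there is a Borel surjection $\theta:\mathbf N^{\mathbf N}\to X$ such that all functions $L(\theta(\cdot),q)$, $q\in T$, are continuous.

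Call $A\subset\mathbf N^{\mathbf N}$ *good* if $c\,1_{\theta(A)}\in\operatorname{scl}C$. The union of an increasing sequence of good sets is good. Suppose that $\mathbf N^{\mathbf N}$ is not good. Then we can choose $n_1,n_2,\dots$ successively so that none of the sets

$$A_j:=\{\sigma\mid\sigma_i\le n_i\text{ for }i\le j\}$$

is good. Their intersection $K$ is compact. By (F3), applied to $P(K)$ and $\operatorname{conv}T$ with the sign reversed, some $q\in\operatorname{conv}T$ satisfies $L(\theta(\cdot),q)>c$ on $K$. This inequality persists on an open set containing $K$, and any such set contains some $A_j$. Thus $c\,1_{\theta(A_j)}\in C$, a contradiction. ■

To pass from $\beta^*$ to $\beta$ we introduce two hypotheses.

(H1): $C$ is closed under pointwise limits of sequences.

(H2): For every $q\in P(Y)$ the infimum $\inf_{x\in X}L(x,q)$ is attained.

The use of attainment in place of compactness goes back to James and Simons; see [16], [5]. The random perturbation in the next, auxiliary, result is Hannan's device [7].

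PROPOSITION 1. *Under (H1) or (H2) we have $\beta^*=\beta$. Under (H1) the dual value is attained.*

*Proof.* Under (H1) both claims follow from Theorem 1. Assume (H2), and let $T=\{q_1,q_2,\dots\}$ and $\varepsilon>0$. On the positive cone $\ell^1_+$ put

$$h(a):=\inf_{x\in X}\sum_ka_kL(x,q_k).$$

This infimum is attained, $h$ is concave and 1-Lipschitz, and $h(a)\le\beta\|a\|$. Give $(0,1)^{\mathbf N}$ the product Lebesgue measure and set

$$\xi(t):=(2^{-k}t_k)_k,\qquad H(a):=\int h(a+\xi(t))\,dt.$$

The function $H(a)-\beta\|a\|$ is continuous and bounded above on $\ell^1_+$. Ekeland's principle [3] therefore gives $a\in\ell^1_+$ such that, for all unit vectors $e_k$ and all $s>0$,

$$H(a+se_k)-H(a)\le(\beta+\varepsilon)s.\tag{1.1}$$

By (F2) choose measurably a minimizer $x(t)$ for $b:=a+\xi(t)$. For $s>-b_k$ we have

$$h(b+se_k)\le h(b)+sL(x(t),q_k).$$

Hence $L(x(t),q_k)$ equals the partial derivative $\partial_kh(b)$ wherever the latter exists. By concavity and Fubini's theorem it exists for almost all $t$. Let $p$ be the distribution of $x(t)$. Dividing (1.1) by $s$ and using dominated convergence, we get $L(p,q_k)\le\beta+\varepsilon$ for all $k$. Thus $\beta^*=\alpha^*\le\beta$. ■

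*Example.* Let $X=Y=\mathbf N^{\mathbf N}$. Put $L(x,y):=1$ if $x_n\le y_n$ for all large $n$, and $L(x,y):=0$ otherwise. By the Borel–Cantelli lemma, every probability measure on $\mathbf N^{\mathbf N}$ has a bound $b$ such that almost every sequence is eventually strictly below $b$. Hence $\alpha=1$. If $b$ is such a bound for $q$, then $L(b,q)=0$ and $L(\cdot,q)\le L(\cdot,b)$. Countably many sequences have a common eventual bound. So (H1) and (H2) both hold, and $\beta^*=\beta=0$.

It remains to find out when $\alpha=\beta^*$.

**Regularization (2).** For nonempty Borel sets $A\subset X$ and $B\subset Y$, let $\alpha(A,B)$ be the primal value of the restriction of $L$ to $A\times B$. We introduce the hypothesis

(H3): Every sequence in $Y$ has a subsequence $(y_n)$ such that $L(x,y_n)$ converges for all $x\in X$.

Along such a subsequence $L(p,y_n)$ converges for all $p\in P(X)$, by dominated convergence. The limit function need not come from a point of $Y$.

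We shall use the following theorem of Rosenthal and of Bourgain, Fremlin and Talagrand [14], [1, §§3–5]. Shattered sequences of functions are defined as in the introduction.

(F4) Let $\mathcal F$ be a countable, uniformly bounded set of continuous functions on a Polish space. Every sequence in $\mathcal F$ has a pointwise convergent subsequence if and only if $\mathcal F$ contains no shattered sequence. In that case every function in the $\pi$-closure of $\operatorname{conv}\mathcal F$ is the pointwise limit of a sequence from $\operatorname{conv}\mathcal F$.

The main task is to reduce $Y$ to a countable set. By a *generic point* of a Polish space $S$ we mean a map $g:W\to S$ such that $W$ is a nonempty completely metrizable space, not necessarily separable, and preimages of Borel sets have the Baire property. We need three properties of these maps.

- Preimages of analytic sets also have the Baire property, since the Suslin operation preserves it [11, 29.14]. So a generic point followed by a selection from (F2) is a generic point.
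- The restriction of $g$ to a suitable dense $G_\delta$ set is continuous [11, 8.38].
- Continuous open maps pull meager sets back to meager sets. So finite and countable products of generic points are generic points.

Given $E\subset S\times S'$ and generic points $f:Z\to S$ and $g:W\to S'$, we write

$$E[f,g]:=\{(z,w)\in Z\times W\mid(f(z),g(w))\in E\}.$$

The next lemma is a topological form of Stern's method [18] of counting Borel sets of bounded rank in forcing extensions.

LEMMA 1. *Let $S,S'$ be nonempty Polish spaces and let $E\subset S\times S'$ be Borel. There is a generic point $g_0$ of $S'$ with the following property. If $f$ is a generic point of $S$ and $E[f,g_0]$ is meager, then $E[f,g]$ is meager for every generic point $g$ of $S'$.*

*Proof.* Call $g$ and $g'$ *$E$-equivalent* if, for every $f$, the sets $E[f,g]$ and $E[f,g']$ are both meager or both nonmeager. The generic points of $S'$ form a proper class. Call a Borel set $E$ *tame* if some *set* $R$ of generic points represents all $E$-equivalence classes.

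To prove tameness it suffices to label the generic points by elements of a fixed set so that equal labels imply equivalence. One then chooses a generic point for each label that occurs. We show that every Borel set is tame.

(i) Let $E=A\times B$ with $A,B$ Borel. Then $E[f,g]$ is meager if and only if $f^{-1}(A)$ or $g^{-1}(B)$ is meager. Two labels suffice.

(ii) Let $E=\bigcup_nE_n$, where $E_n$ has a set $R_n$ of representatives. Label $g$ by the sequence of sets $\{h\in R_n\mid h\text{ is }E_n\text{-equivalent to }g\}$. This works because $E[f,g]$ is meager if and only if all $E_n[f,g]$ are.

(iii) Let $E$ have a set $R$ of representatives. By the Baire property and Baire's theorem, $E^c[f,g]$ is nonmeager if and only if $E[f|_V,g|_U]$ is meager for some nonempty open sets $V\subset Z$ and $U\subset W$. This condition depends on $g$ only through the label

$$\{h\in R\mid h\text{ is }E\text{-equivalent to }g|_U\text{ for some nonempty open }U\},$$

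which is a subset of $R$. So $E^c$ is tame.

Now take a set $R$ of representatives for the given $E$. Define $g_0$ on the topological sum of their domains by letting it agree with each $h\in R$ on the corresponding summand. If $E[f,g_0]$ is meager, then so is $E[f,h]$ for every $h\in R$. Hence $E[f,g]$ is meager for every $g$. ■

PROPOSITION 2. *Under (H3) there is a countable set $Y_0\subset Y$ with $\alpha(X,Y_0)=\alpha$.*

*Proof.* By (F1) we may take $X$ and $Y$ to be Polish. The supremum of $\alpha(X,Y_0)$ over countable sets $Y_0$ is attained, as one sees by taking a countable union. Suppose that it is less than $\alpha$, and choose $c<d$ strictly between the two numbers. By (F2) there are selections $\varphi:Y^{\mathbf N}\to P(X)$ and $\psi:P(X)\to Y$ with

$$L(\varphi(y_1,y_2,\dots),y_i)\le c\quad(i\in\mathbf N),\tag{2.1}$$

$$L(p,\psi(p))\ge d.\tag{2.2}$$

Let $g_0:W\to Y$ be given by Lemma 1 for $E:=\{(p,y)\in P(X)\times Y\mid L(p,y)>c\}$. On $Z:=W^{\mathbf N}$ define a generic point of $P(X)$ by

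$$f(z):=\varphi(g_0(z_1),g_0(z_2),\dots).$$

(i) We claim that $E[f,g_0]$ is meager. Otherwise there are $s>c$, a nonempty basic open box $V\subset Z$, and a nonempty open set $U\subset W$ such that $L(f(z),g_0(w))>s$ for all $(z,w)\in V\times U$ outside a meager set.

For $z,z'\in V$ and $I\subset\mathbf N$, let $\zeta,\zeta'$ arise from $z,z'$ by exchanging the coordinates with index in $I$. The map $(z,z',I)\mapsto(\zeta,\zeta',I)$ is a homeomorphism of $V\times V\times2^{\mathbf N}$. Hence each map $(z,z',I)\mapsto(\zeta,\zeta'_i)$ is continuous and open. It follows that comeager many triples $(z,z',I)$ satisfy

$$(\forall i\in\mathbf N)\quad\zeta'_i\in U\ \Rightarrow\ L(f(\zeta),g_0(\zeta'_i))>s.\tag{2.3}$$

Since $2^{\mathbf N}$ is second countable, the Kuratowski–Ulam lemma [11, 8.42] applies: for comeager many $(z,z')$, condition (2.3) holds for comeager many $I$. Moreover, comeager many $z\in V$ have infinitely many coordinates in $U$. Fix $(z,z')$ with both properties.

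By (H3) there is an infinite set $J\subset\{i\mid z_i\in U\}$ along which $L(p,g_0(z_i))$ converges for every $p\in P(X)$. Choose $I$ satisfying (2.3) such that $J\cap I$ and $J\setminus I$ are both infinite, and put $p:=f(\zeta)$.

For $i\in J\cap I$ we have $z_i=\zeta'_i$, so $L(p,g_0(z_i))>s$ by (2.3). For $i\in J\setminus I$ we have $z_i=\zeta_i$, so $L(p,g_0(z_i))\le c$ by (2.1). This contradicts convergence along $J$ and proves the claim.

By Lemma 1, *every* generic point $g$ of $Y$ now satisfies

$$L(f(z),g(w))\le c\quad\text{for comeager many }(z,w).\tag{2.4}$$

We replace $Z$ by a dense $G_\delta$ subset on which $f$ is continuous. This preserves (2.4).

(ii) We next average $f$. Choose a compatible complete metric $\rho\le1$ on $Z$. Let $M$ consist of the maps $k:[0,1]\to Z$ that are almost everywhere limits of measurable maps with finitely many values, taken modulo Lebesgue null sets. With the metric $\int_0^1\rho(k(t),k'(t))\,dt$ the space $M$ is complete, and the maps with finitely many values are dense in it. The map

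$$F:M\to P(X),\qquad F(k):=\int_0^1f(k(t))\,dt,$$

is continuous by dominated convergence. So $g:=\psi\circ F$ is a generic point of $Y$ with domain $M$. We claim that

$$L(F(k'),g(k))\le c\quad\text{for comeager many }(k,k')\in M\times M.\tag{2.5}$$

By (2.4) there are dense open sets $G_n\subset Z\times M$ on whose intersection $L(f(z),g(k))\le c$. With $\lambda$ denoting Lebesgue measure, put

$$G_{n,j}:=\big\{(k,k')\ \big|\ \lambda\{t\mid(k'(t),k)\in G_n\}>1-1/j\big\}.$$

This set is open by Fatou's lemma, since convergent sequences in $M$ have almost everywhere convergent subsequences.

It is also dense. Indeed, for each $m$ the tuples $(z_1,\dots,z_m,k)$ with all $(z_i,k)\in G_n$ form a dense open subset of $Z^m\times M$. If $k'$ takes $m$ values, then an arbitrarily small change of these values and of $k$ gives $(k'(t),k)\in G_n$ for all $t$.

On the intersection of all $G_{n,j}$ we have $L(f(k'(t)),g(k))\le c$ for almost all $t$. Integration gives (2.5).

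(iii) Let $r_n:[0,1]\to\{-1,1\}$ be the Rademacher functions. Let $k_n,k'_n$ arise from $k,k'$ by exchanging their values wherever $r_n=-1$. Each map $(k,k')\mapsto(k_n,k'_n)$ is a homeomorphism of $M\times M$. By Baire's theorem we can fix $(k,k')$ such that every pair $(k_n,k'_n)$ satisfies the inequality in (2.5). Put $y_n:=g(k_n)$. Then (2.2) and (2.5) give

$$\begin{aligned}d-c&\le L(F(k_n),y_n)-L(F(k'_n),y_n)\\&=\int_0^1r_n(t)\,\big[L(f(k(t)),y_n)-L(f(k'(t)),y_n)\big]\,dt.\end{aligned}$$

By (H3), along a subsequence the bracket converges pointwise and boundedly, hence in $L^2[0,1]$. Since $r_n\to0$ weakly in $L^2[0,1]$, the integral tends to $0$ along this subsequence. This contradicts $d>c$. ■

THEOREM 2. *The following statements are equivalent.*

*(a) No sequence in $Y$ is shattered.*

*(b) (H3) holds.*

*(c) For all nonempty Borel sets $A\subset X$ and $B\subset Y$ there are finitely supported $q_n\in P(B)$ such that*

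$$(\forall x\in A)\quad\liminf_{n}L(x,q_n)\ge\alpha(A,B).$$

*If they hold, the $q_n$ can be chosen so that $L(\cdot,q_n)$ converges pointwise on $A$. In particular, $\alpha=\alpha^*=\beta^*$.*

*Proof.* (i) (a) implies (b). Given a sequence $(y_n)$, make the functions $L(\cdot,y_n)$ continuous by (F1) and apply (F4).

(ii) (b) implies (c) and the final assertion. Since (H3) passes to $A\times B$, we may assume $A=X$ and $B=Y$. Take $Y_0$ from Proposition 2 and put $\mathcal F:=\{L(\cdot,y)\mid y\in Y_0\}$. The $\pi$-closure $K$ of $\operatorname{conv}\mathcal F$ is compact. As in [6, Theorem 3], or directly by (F3),

$$\max_{v\in K}\inf_{x\in X}v(x)=\inf_{p\text{ finitely supported}}\ \sup_{y\in Y_0}L(p,y)\ge\alpha(X,Y_0)=\alpha.$$

By (F1) and (F4), a maximizing $v$ is the pointwise limit of a sequence from $\operatorname{conv}\mathcal F$. This gives the $q_n$, and Theorem 1 gives the equality of the values.

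(iii) (c) implies (a). Suppose that a sequence is shattered with levels $r<s$. Index its terms, which are distinct, as $y_{mk}$ with $(m,k)\in\mathbf N^2$, and let $B$ be the set of these terms. The set

$$A:=\{x\in X\mid\liminf_m\ \liminf_kL(x,y_{mk})\ge s\}$$

is nonempty and Borel. Two applications of Fatou's lemma give $\alpha(A,B)\ge s$.

Let $(q_n)$ be any sequence in $P(B)$, and let $0<2\varepsilon<s-r$. Write $q_n(m)$ for the mass of the column $\{y_{mk}\mid k\in\mathbf N\}$. Passing to a subsequence, we may assume that $q_n(m)\to\mu_m$ for each $m$. Choose $m_0$ with $\sum_{m\ge m_0}\mu_m<\varepsilon$. After passing to a further subsequence and renumbering,

$$\sum_{m_0\le m\le n}q_n(m)<\varepsilon\quad\text{for all }n.$$

For each $m$ choose $k_m$ such that $q_n\{y_{mk}\mid k\ge k_m\}\le\varepsilon2^{-m}$ for all $n<m$. Then

$$I:=\{y_{mk}\mid m\ge m_0,\ k\ge k_m\}$$

satisfies $q_n(I)\le2\varepsilon$ for all $n$. By shattering, some $x$ has $L(x,\cdot)\ge s$ on $I$ and $L(x,\cdot)\le r$ on $B\setminus I$. This $x$ lies in $A$, and $L(x,q_n)\le r+2\varepsilon<s$ along our subsequence. So (c) fails. ■

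COROLLARY 2. *If no sequence in $Y$ is shattered and (H1) or (H2) holds, then $\alpha=\beta$. In particular, suppose that every sequence in $P(Y)$ has a subsequence $(q_n)$ with $L(\cdot,q_n)\to L(\cdot,q)$ pointwise for some $q\in P(Y)$. Then $\alpha=\beta$, and the dual value is attained.*

*Proof.* Combine Theorem 2 with Proposition 1. The assumption of the second statement implies (H3) and (H1). ■

*Remark.* Wald's minimax theorem [19, Chapter 2] also uses sequential compactness. It needs only a one-sided inequality in the limit, but it assumes that the opponent's strategies are separable in the uniform metric induced by $L$. Corollary 2 shows that with two-sided limits no such separability is needed. With the one-sided inequality alone, the example following Proposition 1 is a counterexample.

*Examples.* (i) Let $X=[0,1]$ and $Y=[0,1]^{\mathbf N}$. Put $L(x,y):=1$ if $x$ is a term of $y$, and $L(x,y):=0$ otherwise. If $L(x,q)>0$, then $x$ is an atom of a marginal of $q$, so $L(\cdot,q)$ has countable support. Conversely, let $u:X\to[0,1]$ vanish outside a sequence of distinct points $x_n$. Then $u=L(\cdot,q)$, where under $q$ the $n$-th term equals $x_n$ with probability $u(x_n)$ and is uniformly distributed otherwise.

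By a diagonal argument, the second part of Corollary 2 applies. Here $\alpha=\beta=0$. Yet the $\pi$-closure of $C$ contains every function $v\le1$, and the regularized value of [6] is $1$. Thus (F4) does not extend to uncountable Borel families.

(ii) Condition (a) holds if $L$ is the indicator of a Borel set whose sections have finite Vapnik–Chervonenkis dimension. It holds for bounded semialgebraic $L$, because the sections of each set $\{L\ge s\}$ then have finite dimension in this sense. By Helly's selection theorem, (H3) holds if $X$ is an interval and the functions $L(\cdot,y)$ have uniformly bounded variation.

(iii) Let $\preceq$ be a Borel linear order on $X=Y$, and let $L$ be the indicator of $x\preceq y$. Monotone subsequences give (H3), and $L(p,p)\ge\frac12$ gives $\alpha\ge\frac12$. The supports of the $q_n$ in Theorem 2 then form a countable cofinal set. This recovers a consequence of the Harrington–Shelah theorem on Borel orders; see [9].

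The same payoff on the first uncountable ordinal, with countably supported measures, satisfies (H3) and has $\alpha=1$, $\beta^*=0$. So the Borel setting cannot simply be dropped.

**Regularization (3).** We now allow shattered sequences and use the given topology of $Y$. Our last hypothesis is

(H4): $Y$ is $\sigma$-compact, and $\{y\mid L(x,y)>c\}$ is an $F_\sigma$ set in $Y$ for all $x\in X$ and $c\in\mathbf R$.

The second condition holds if every $L(x,\cdot)$ is of the first Baire class, that is, a pointwise limit of a sequence of continuous functions.

We start with a theorem of the alternative. For $N\subset S\times Y$ we write $N_s$ and $N^y$ for the sections at $s\in S$ and $y\in Y$. We use Saint Raymond's theorem [15], [11, 35.46]: a Borel set with $\sigma$-compact sections $N_s$ is a countable union of Borel sets with compact sections.

LEMMA 2. *Let $S$ be a nonempty Polish space, and let $N\subset S\times Y$ be a Borel set with $\sigma$-compact sections $N_s$. Then exactly one of the following holds.*

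*(a) There is $q\in P(Y)$ with $q(N_s)>0$ for all $s\in S$.*

*(b) There is $\mu\in P(S)$ with $\mu(N^y)=0$ for all $y\in Y$.*

*Proof.* By Fubini's theorem (a) and (b) cannot both hold. Assume that (a) fails.

Embed $Y$ topologically as a Borel subset of a compact metric space $\hat Y$. Write $N=\bigcup_nN(n)$, where each $N(n)$ is Borel with compact sections. The complement of $N(n)$ in $S\times\hat Y$ is a countable union of products of a Borel set with an open set [11, 28.7]. Refining the topology of $S$ as in (F1), we may therefore assume that every $N(n)$ is closed in $S\times\hat Y$.

Call $A\subset S$ *small* if some $q\in P(Y)$ has $q(N_s)>0$ for all $s\in A$. Mixing the measures shows that countable unions of small sets are small. By assumption $S$ is not small. Removing all small open sets thus leaves a nonempty closed set $S_0$ in which no nonempty relatively open set is small. Hence

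$$(\forall q\in P(\hat Y))\quad\{s\in S_0\mid q(N_s)=0\}\text{ is dense in }S_0.\tag{3.1}$$

Here one conditions $q$ on $Y$ if $q(Y)>0$; the other case is trivial.

The function $(\mu,q)\mapsto(\mu\otimes q)(N(n))$ is upper semicontinuous on $P(S_0)\times P(\hat Y)$, and $P(\hat Y)$ is compact. So the convex sets

$$G_{n,j}:=\{\mu\in P(S_0)\mid\max_{q\in P(\hat Y)}(\mu\otimes q)(N(n))<1/j\}$$

are open. For every nonempty relatively open $O\subset S_0$, (F3) and (3.1) give

$$\inf_{\mu\in P(O)}\max_q\,(\mu\otimes q)(N(n))=\max_q\inf_{\mu\in P(O)}(\mu\otimes q)(N(n))=0.$$

Thus $G_{n,j}$ contains a measure carried by $O$. Its closure is convex and contains all Dirac measures, so $G_{n,j}$ is dense. By Baire's theorem some $\mu$ belongs to all $G_{n,j}$, and this $\mu$ satisfies (b). ■

THEOREM 3. *Under (H4) we have $\alpha=\alpha^*=\beta^*$.*

*Proof.* Let $c>\alpha^*$. We apply Lemma 2 to $S:=P(X)$ and the Borel set $N:=\{(p,y)\mid L(p,y)>c\}$.

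(i) The sections $N_p$ are $\sigma$-compact. For rational $r\in[0,1]$, Saint Raymond's theorem gives $\{L>r\}=\bigcup_jE_{r,j}$ with Borel sets $E_{r,j}\subset X\times Y$ whose sections in $Y$ are compact. Then $L=\sup_{r,j}r\,1_{E_{r,j}}$. Taking finite maxima, we obtain Borel functions $L_n\uparrow L$ that are upper semicontinuous in $y$. By Fatou's lemma each $L_n(p,\cdot)$ is upper semicontinuous. Hence

$$N_p=\bigcup_n\{y\mid L_n(p,y)\ge c+1/n\}$$

is an $F_\sigma$ subset of the $\sigma$-compact space $Y$.

(ii) Alternative (a) fails. Let $q\in P(Y)$, and let $\mathcal A$ be a countable algebra generating the Borel sets of $Y$. The conditional measures $q(\cdot\mid B)$ with $B\in\mathcal A$ and $q(B)>0$ form a countable set. Since $c>\alpha^*$, some $p\in P(X)$ satisfies

$$\int_B(L(p,y)-c)\,dq(y)\le0$$

for all $B\in\mathcal A$. By the monotone class theorem this holds for all Borel sets $B$. Therefore $q(N_p)=0$.

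(iii) By alternative (b) there is a probability measure $\mu$ on $P(X)$ such that, for each $y\in Y$, we have $L(p,y)\le c$ for $\mu$-almost all $p$. Its barycenter $\bar p:=\int p\,d\mu(p)$ satisfies $L(\bar p,y)\le c$ for all $y$. So $\alpha\le c$, and Theorem 1 completes the proof. ■

Together with Proposition 1 this gives

COROLLARY 3. *Let $Y$ be $\sigma$-compact, and let every $L(x,\cdot)$ be of the first Baire class. If (H1) or (H2) holds, then $\alpha=\beta$.*

If $X$ and $Y$ are both $\sigma$-compact and $L$ is of the first Baire class, the roles of the players can be exchanged. Hence in such a game without a value, each player has a mixed strategy to which the other has no best reply.

*Examples.* (i) Let $Y$ be Polish and not $\sigma$-compact. By Hurewicz's theorem [11, 7.10] it contains a closed copy $Y_0$ of $\mathbf N^{\mathbf N}$. Let $X=\mathbf N^{\mathbf N}$, and let $L$ be the indicator of the closed set

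$$\{(x,y)\mid y\in Y_0,\ (\forall n)\ x_n\le y_n\}.$$

Then $L$ is of the first Baire class. Every $p$ is tight, and compact subsets of $X$ are coordinatewise bounded, so $\alpha=1$.

Given $q$, choose $x_n$ with $q\{y\in Y_0\mid y_n\ge x_n\}\le1/n$. Then $L(x,q)=0$. Thus (H2) holds and $\beta^*=\beta=0$. Among Polish spaces $Y$, the $\sigma$-compact ones are therefore exactly those for which Theorem 3 and Corollary 3 hold for all $X$ and all bounded payoffs of the first Baire class.

(ii) Use the same formula with $Y=[0,1]$ and with $Y_0$ the set of irrationals. Now $L$ is the indicator of a $G_\delta$ set, hence of the second Baire class. Again (H2) holds, $\alpha=1$, and $\beta^*=0$.

(iii) Hypothesis (H4) holds whenever $Y$ is countable. Part (iii) of the proof of Theorem 2 therefore shows that in Theorem 3 a single passage to the limit need not suffice.

(iv) Let $Y=\{0,1\}^{\mathbf N}$ and $S=P(Y)$. A forecaster announces $s\in S$ and is rejected if the observed sequence lies in $N_s$. Suppose that $N$ is Borel, that each $N_s$ is an $F_\sigma$ set, and that $s(N_s)=0$ for all $s$, so that a true forecast passes almost surely. Then alternative (a) of Lemma 2 fails. Hence a forecaster who knows nothing can randomize the announcement so as to pass with probability one on every sequence. Without a restriction on the rejection sets there are tests that cannot be manipulated in this way, as Olszewski and Sandroni [13] have shown.
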